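# A short proof of periodic event-triggered output regulation for linear multi-agent systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short, self-contained proof of the three theorems of Zheng, Shi, Agarwal, and Lim (2020) on periodic event-triggered (PET) cooperative output regulation. The controllers and hypotheses are theirs: a neutrally stable leader at the root of a spanning tree, a common communication clock, and stabilizable, detectable followers with solvable regulator equations. As their proof requires, an agent broadcasts when either of its two thresholds is exceeded. We integrate the error equations exactly over one period, so that each theorem follows from a stable linear recursion. For sufficiently small sampling periods, the regulation error decays exponentially under continuous actuation. Under PET actuation, it is ultimately bounded by a multiple of the local period and the constant thresholds. The argument also identifies exactly the periods for which the distributed observer converges.

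## 1. Introduction

Cooperative output regulation asks a group of followers to track references and reject disturbances produced by a leader that most of them cannot see. Su and Huang (2012) solved the linear problem with a distributed observer. Cai, Lewis, Hu, and Huang (2017) made the observer adaptive, so that it also estimates the leader's matrix. Huang (2017) gave a discrete-time version, and Zhang, Su, and Cai (2024) a continuous-discrete one.

In PET control, a transmission test is evaluated only on a periodic grid (Heemels, Donkers, & Teel, 2013). Zheng, Shi, Agarwal, and Lim (2020), cited below as ZSAL, showed that regulation remains possible when such tests govern the agent-to-agent, sensor and actuator channels. Their observer proof takes five steps and an auxiliary proposition. It uses two Lyapunov functions, estimates for differences of matrix exponentials, and an argument against finite escape. The two controllers then require further rounds of Gronwall, Young and Lyapunov estimates. Zheng, Shi, and Zhang (2023) used time-delay methods to extend the observer to unsynchronized clocks, a case not treated here.

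Closest in method is the work of Wang, Shu, and Chen (2021), who discretize a PET observer exactly and characterize its feasible periods. Their observer is a different one, and their followers know the leader's matrix and their own states. In the setting of ZSAL, two further obstacles arise: 1) neighbors predict the leader with different matrices, which need not commute; 2) holding the control input couples the state estimation error to the feedback loop.

The contributions of this note are the following.

- The first obstacle disappears when the predictors are included in the state. The error equation then has a constant matrix on each period, and continuity of the matrix exponential replaces the comparison estimates (Appendix A).
- The second obstacle does not affect the one-period map to first order. Both controllers therefore follow from one lemma and one set of error equations (Appendices B and C).
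- The observer's sampling bound is replaced by a necessary and sufficient condition, which can be guaranteed from the largest in-degree alone.

The tools are classical. Exact discretization is standard (Chen & Francis, 1995), as is enlarging a matrix to absorb integrals of exponentials (Van Loan, 1978). Triggering errors are treated as inputs to a stable linear system by Heemels et al. (2013) and by Seyboth, Dimarogonas, and Johansson (2013). All lemmas used below are proved here.

Section 2 sets up the problem and the lemmas, and Section 3 states the theorems. Section 4 contains examples, on which no proof of a theorem depends. Section 5 concludes. Numbered items of ZSAL refer to their extended arXiv version.

*Notations.* $\|\cdot\|$ is the 2-norm, $\|\cdot\|_F$ the Frobenius norm, and $\|f\|_a=\limsup_{t\to\infty}\|f(t)\|$. A matrix is Schur if its spectral radius is less than 1. Signals are right-continuous and derivatives are taken from the right. Given a period $h$, put $f^\circ(t)=f(h\lfloor t/h\rfloor)$.

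We write $f\simeq g$ if $\|f(t)-g(t)\|\le c\,\mathrm e^{-\gamma t}$ for all $t\ge0$, where $c,\gamma>0$ may depend on the trajectory. The same notation is used for sequences. This relation is preserved by sums, bounded factors, sampling, holding, and integration over one period. By variation of constants, $\dot z\simeq Gz$ with $G$ Hurwitz implies $z\simeq0$.

## 2. Problem formulation and preliminaries

### 2.1. Problem formulation

The leader, numbered $0$, and the followers $i=1,\dots,N$ obey

$$\dot v=Sv,\tag{1}$$

$$\begin{aligned}\dot x_i&=A_ix_i+B_iu_i+E_iv,\\ e_i&=C_ix_i+D_iu_i+F_iv,\\ y_{mi}&=C_{mi}x_i+D_{mi}u_i+F_{mi}v.\end{aligned}\tag{2}$$

Here $u_i$ is the input, $e_i$ the regulation error and $y_{mi}$ the measurement. Let $a_{ij}=1$ if follower $i$ receives data from agent $j\ne i$, and $a_{ij}=0$ otherwise. Put $d_i=\sum_{j=0}^Na_{ij}$ and $d_{\max}=\max_id_i$. The matrix $\mathcal H\in\mathbb R^{N\times N}$ has diagonal entries $d_i$ and off-diagonal entries $-a_{ij}$.

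**Problem 1.** Find a distributed PET controller that, from every initial state, keeps all closed-loop signals bounded and achieves either $e_i\to0$ or $\|e_i\|_a\le\Lambda_i$, where $\Lambda_i$ can be made small by design.

### 2.2. Preliminaries

*1) Graph and leader*

**Assumption 1.** Every follower can be reached from the leader along a directed path.

**Assumption 2.** $S$ is diagonalizable over $\mathbb C$, with spectrum on the imaginary axis. In particular, $v$ is bounded.

The first lemma is the usual step-size rule for discrete consensus (cf. Olfati-Saber, Fax, & Murray, 2007).

**Lemma 1.** *Under Assumption 1, $I-\varepsilon\mathcal H$ is Schur for $0<\varepsilon\le1/d_{\max}$.*

*Proof.* Let $(I-\varepsilon\mathcal H)z=\lambda z$ with $|\lambda|\ge1$. Put $z_0=0$ and $m=\max_i|z_i|$. The right side of
$$\lambda z_i=(1-\varepsilon d_i)z_i+\varepsilon\sum_{j=0}^Na_{ij}z_j$$
is a convex combination. Hence $|z_i|=m$ forces $|z_j|=m$ whenever $a_{ij}=1$. Following a path back to the leader gives $m=0$. ∎

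*2) Followers*

**Assumption 3.** For each $i$, $(A_i,B_i)$ is stabilizable, $(C_{mi},A_i)$ is detectable, and there is a solution of
$$X_iS=A_iX_i+B_iU_i+E_i,\qquad 0=C_iX_i+D_iU_i+F_i.\tag{3}$$

Write (3) as $\mathcal A_i\chi_i=\beta_i$, where $\chi_i=\operatorname{vec}\operatorname{col}(X_i,U_i)$, $\beta_i=\operatorname{vec}\operatorname{col}(E_i,F_i)$ and
$$\mathcal A_i=S^{\mathrm T}\otimes\begin{bmatrix}I&0\\0&0\end{bmatrix}-I\otimes\begin{bmatrix}A_i&B_i\\C_i&D_i\end{bmatrix}.$$
Let $\hat{\mathcal A}_i(t)$ be this matrix with $S$ replaced by a continuous estimate $\hat S_i(t)$. Follower $i$ computes $\hat\chi_i=\operatorname{vec}\operatorname{col}(\hat X_i,\hat U_i)$ from
$$\dot{\hat\chi}_i=-\kappa\hat{\mathcal A}_i^{\mathrm T}(\hat{\mathcal A}_i\hat\chi_i-\beta_i),\qquad\kappa>0.\tag{4}$$
This algorithm and its convergence are due to Cai et al. (2017).

**Lemma 2.** *If (3) is solvable and $\hat S_i\simeq S$, then $(\hat X_i,\hat U_i)\simeq(X_i,U_i)$ for some solution of (3).*

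*Proof.* Drop the index $i$ and choose $\chi_0$ with $\mathcal A\chi_0=\beta$. Put $r=\hat{\mathcal A}\hat\chi-\beta$ and $g=(\hat{\mathcal A}-\mathcal A)\chi_0\simeq0$. Then
$$\tfrac{d}{dt}\|\hat\chi-\chi_0\|^2=-2\kappa\,r^{\mathrm T}(r-g)\le\tfrac\kappa2\|g\|^2,$$
so $\hat\chi$ is bounded. With $y=\mathcal A\hat\chi-\beta$, it follows that $\dot{\hat\chi}\simeq-\kappa\mathcal A^{\mathrm T}y$ and $\dot y\simeq-\kappa\mathcal A\mathcal A^{\mathrm T}y$. The last equation evolves in the range of $\mathcal A$, where $\mathcal A\mathcal A^{\mathrm T}$ is positive definite. Thus $y\simeq0$ and $\dot{\hat\chi}\simeq0$. Hence $\hat\chi$ converges exponentially, and its limit solves $\mathcal A\chi=\beta$. ∎

*3) Stable recursions*

The next lemma is standard (cf. Huang, 2017, Lemma 1).

**Lemma 3.** *If $z_{k+1}\simeq M_kz_k$ and $M_k$ tends to a Schur matrix $M$, then $z_k\simeq0$.*

*Proof.* Choose a vector norm $|\cdot|$ with $|M|<1$. There are $\theta\in(0,1)$ and $c$ such that $|z_{k+1}|\le\theta|z_k|+c\theta^k$ for large $k$. Hence $|z_k|=O(k\theta^k)$. ∎

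Now consider, with period $h$ and piecewise continuous input $f$, the system
$$\dot z=Gz^\circ+J(z-z^\circ)+f.\tag{5}$$
Variation of constants for $z-z^\circ$ gives, for $0\le s\le h$,
$$z(kh+s)=\Phi(s)z(kh)+\int_0^s\mathrm e^{J(s-\tau)}f(kh+\tau)\,d\tau,\qquad \Phi(s)=I+\int_0^s\mathrm e^{J\tau}d\tau\,G.\tag{6}$$
Call $h$ *admissible for $(G,J)$* if $\Phi(h)$ is Schur.

**Lemma 4.**

*1) If $h$ is admissible, then $f\simeq0$ implies $z\simeq0$. Moreover, $\|z\|_a\le c\|f\|_a$ for every $f$, where $c$ depends only on $G,J,h$.*

*2) If $G$ is Hurwitz, then all sufficiently small $h$ are admissible, with a common constant $c$.*

*Proof.* 1) Take $s=h$ in (6). If $f\simeq0$, Lemma 3 gives $z(kh)\simeq0$. For general $f$, use a norm with $|\Phi(h)|<1$ and sum a geometric series:
$$\limsup_k|z(kh)|\le\frac{h\,\mathrm e^{h|J|}}{1-|\Phi(h)|}\limsup_t|f(t)|.$$
Formula (6) extends both conclusions to all $t$, with factors that stay bounded as $h\to0$.

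2) Let $Q>0$ solve $QG+G^{\mathrm T}Q=-2I$, and take $|z|^2=z^{\mathrm T}Qz$. Since $\Phi(h)=I+hG+O(h^2)$, we have $\Phi(h)^{\mathrm T}Q\Phi(h)=Q-2hI+O(h^2)$. Thus $|\Phi(h)|\le1-ah$ for some $a>0$ and all small $h$, and the fraction above stays bounded. ∎

## 3. Main results

The design is that of ZSAL. Mechanism PETM-A governs the links between agents, PETM-B the sensor channel, and PETM-C the actuator channel. Each transmits at $t=0$, and simultaneous tests are evaluated in the order A, C, B. Between grid points, the closed loop is a cascade of linear differential equations. Its solution therefore exists for all $t\ge0$ and is bounded on bounded intervals.

### 3.1. PET distributed observer

Let $t_k=kT$ with $T>0$. If $\bar t\le t$ is the latest broadcast time of follower $i$, put
$$\bar S_i(t)=\hat S_i(\bar t),\qquad\bar v_i(t)=\mathrm e^{\hat S_i(\bar t)(t-\bar t)}\hat v_i(\bar t).\tag{7}$$
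Also put $\bar S_0=S$ and $\bar v_0=v$. With gains $\mu_1,\mu_2>0$, the observer is
$$\dot{\hat S}_i=\mu_1\sum_{j=0}^Na_{ij}(\bar S_j-\bar S_i),\qquad\dot{\hat v}_i=\bar S_i\hat v_i+\mu_2\sum_{j=0}^Na_{ij}(\bar v_j-\bar v_i).\tag{8}$$
Under PETM-A, follower $i$ broadcasts at $t_k$, $k\ge1$, when
$$\|\hat S_i(t_k)-\bar S_i(t_k^-)\|_F>\iota_S\mathrm e^{-\gamma_St_k}\quad\text{or}\quad\|\hat v_i(t_k)-\bar v_i(t_k^-)\|>\iota_v\mathrm e^{-\gamma_vt_k}.\tag{9}$$
The four threshold constants are arbitrary positive numbers.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose that*
$$W_1=I-\mu_1T\mathcal H\quad\text{and}\quad W_2=I-\mu_2T\mathcal H\quad\text{are Schur}.\tag{10}$$
*Then every solution of (7)–(9) satisfies $\hat S_i\simeq S$, $\hat v_i\simeq v$ and $\bar v_i\simeq v$. Condition (10) holds whenever $\mu_{\max}Td_{\max}\le1$, where $\mu_{\max}=\max\{\mu_1,\mu_2\}$.*

*Proof.* See Appendix A. ∎

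**Remark 1.** ZSAL separate the two tests in (9) by a comma. Their proof uses both error bounds at every sampling instant, so the comma must mean "or". With "and", the theorem is false (Section 4.1).

**Remark 2.** Remark 6 of ZSAL requires $\mu_{\max}T(\|P\mathcal H\|+1)\|\mathcal H\|<1$, where $P\mathcal H+\mathcal H^{\mathrm T}P=2I$. Since $\|P\mathcal H\|\ge1$ and $\|\mathcal H\|\ge d_{\max}$, this implies $\mu_{\max}Td_{\max}<1/2$. Theorem 1 therefore covers all of their periods. Condition (10) is also necessary (Remark 5).

### 3.2. PET control law without PETM-C

Follower $i$ has its own period $h_i$, which need not be related to $T$. From now on, $(\cdot)^\circ$ refers to $h_i$. Fix any $K_i,L_i$ for which $A_i+B_iK_i$ and $A_i+L_iC_{mi}$ are Hurwitz, and any $\sigma_i,\rho_i\ge0$. The controller is
$$\begin{aligned}\omega_i&=K_i\hat x_i+(\hat U_i-K_i\hat X_i)\hat v_i,\\ \dot{\hat x}_i&=A_i\hat x_i+B_i\omega_i+E_i\hat v_i+L_ir_i,\\ r_i&=\big(C_{mi}\hat x_i+D_{mi}\omega_i+[\rho_iF_i+(1-\sigma_i)F_{mi}]\bar v_i\big)^\circ+\bar\psi_i,\\ \psi_i&=(\sigma_iF_{mi}-\rho_iF_i)\bar v_i-y_{mi}.\end{aligned}\tag{11}$$
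The terms $\rho_iF_i$ are omitted if $e_i$ and $y_{mi}$ have different dimensions. The signal $\bar\psi_i$ is the last transmitted value of $\psi_i$. PETM-B refreshes it at $\tau=h_i,2h_i,\dots$ when
$$\|\psi_i(\tau)-\bar\psi_i(\tau^-)\|>\iota_\psi\mathrm e^{-\gamma_\psi\tau}+\bar\iota_\psi,\tag{12}$$
where $\iota_\psi,\bar\iota_\psi\ge0$ and $\gamma_\psi>0$.

**Theorem 2.** *Let Assumptions 1–3 and (10) hold. Let each $h_i$ be admissible for $(A_i+L_iC_{mi},A_i)$, as every sufficiently small period is. Then the controller (4), (7)–(9), (11), (12), with $u_i=\omega_i$ and $\bar\iota_\psi=0$, solves Problem 1, and $e_i\to0$ exponentially.*

*Proof.* See Appendix B. ∎

Admissibility is an eigenvalue test that involves no information about the leader. The next statement serves only to recover the numerical bounds of ZSAL. Its proof is their Lyapunov estimate, now needed only for one period of the unforced system.

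**Proposition 1.** *Let $G$ be Hurwitz and $QG+G^{\mathrm T}Q=-2I$. Then $h$ is admissible for $(G,J)$ if*
$$\big(1+\|Q(G-J)\|\big)\,\delta<1,\qquad\delta=h\|G\|\mathrm e^{h\|J\|}.\tag{13}$$

*Proof.* Let $\|z_0\|=1$ and $z(s)=\Phi(s)z_0$ for $0\le s\le h$. Then $\|z-z_0\|\le\delta$ and $\dot z=Gz+(G-J)(z_0-z)$. Hence
$$\tfrac12\tfrac{d}{ds}z^{\mathrm T}Qz\le-\|z\|\big(1-\delta-\delta\|Q(G-J)\|\big)<0,$$
and so $\Phi(h)^{\mathrm T}Q\Phi(h)<Q$. ∎

**Remark 3.** For the pair $(A_i+L_iC_{mi},A_i)$, inequality (13) is the condition in Remark 8 of ZSAL. Theorem 2 thus covers all of their periods.

### 3.3. PET control law with PETM-C

Now let $u_i$ be the last transmitted value of $\omega_i$. PETM-C refreshes it at $\tau=h_i,2h_i,\dots$ when
$$\|\omega_i(\tau)-u_i(\tau^-)\|>\iota_\omega\mathrm e^{-\gamma_\omega\tau}+\bar\iota_\omega,\tag{14}$$
where $\iota_\omega,\bar\iota_\omega\ge0$ and $\gamma_\omega>0$. A zero rate in (12) or (14) is covered by absorbing $\iota$ into $\bar\iota$. Define
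$$G_i=\begin{bmatrix}A_i+B_iK_i&L_iC_{mi}\\0&A_i+L_iC_{mi}\end{bmatrix},\qquad J_i=\begin{bmatrix}A_i+B_iK_i&0\\B_iK_i&A_i\end{bmatrix}.\tag{15}$$

**Theorem 3.** *Let Assumptions 1–3 and (10) hold. Let each $h_i$ be admissible for $(G_i,J_i)$, as every sufficiently small period is. Then the controller (4), (7)–(9), (11), (12), (14) keeps all signals bounded, and*
$$\|e_i\|_a\le\Lambda_i=c_i(\bar\iota_\psi+\bar\iota_\omega+h_i\nu_i),\qquad\nu_i=\sup_{t\ge0}\|U_i\dot v(t)\|,\tag{16}$$
*where $U_i=\lim_{t\to\infty}\hat U_i(t)$. The constant $c_i$ depends only on the follower's matrices, $K_i$, $L_i$ and $h_i$, and one value serves for all sufficiently small $h_i$. If $\bar\iota_\psi=\bar\iota_\omega=0$ and $v$ is constant, then $e_i\to0$ exponentially.*

*The same holds, with $\operatorname{diag}(A_i,A_i)$ in place of $J_i$, for the variant in which $u_i$ replaces $\omega_i$ in the second and third lines of (11).*

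*Proof.* See Appendix C. ∎

The number $\nu_i$ does not depend on $h_i$, $\bar\iota_\psi$ or $\bar\iota_\omega$. For given initial data, $\Lambda_i$ can therefore be made arbitrarily small, and Problem 1 is solved. The linear bound (16) replaces the function $\varphi_{i8}$ in Remark 11 of ZSAL, whose formula is not reproduced here.

**Remark 4.** Remark 12 of ZSAL imposes (13) separately on $(A_i+B_iK_i,A_i)$ and $(A_i+L_iC_{mi},A_i)$. Their Appendix D omits the terms in $\omega_i-u_i$ from the equation for $\hat x_i-x_i$, so in effect it analyzes the variant. For the variant, their two conditions do imply admissibility: $\Phi(h_i)$ is block triangular, and Proposition 1 applies to each diagonal block.

For (11) as printed, the two conditions are not sufficient (Section 4.2). A valid explicit condition is (13) for $(G_i,J_i)$. The existence statement in their Theorem 3 holds for both controllers.

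## 4. Examples

### 4.1. The distributed observer

Take the edges $0\to1$, $1\to2$, $1\to3$, $2\to4$, $3\to4$ and $\mu_1=\mu_2=3$. Then $\mathcal H$ is triangular with diagonal $(1,1,1,2)$. The exact condition (10) is $T<1/3$, and the degree condition is $T\le1/6$. The bound quoted in Remark 2 forces $T<1/12$.

To justify Remark 1, take $N=1$, scalar $S=0$, $v=0$, $\hat S_1(0)=0$ and $\hat v_1(0)=1$. The first test in (9) never fires. If both tests were required, we would have $\bar v_1\equiv1$ and $\hat v_1(t)=1-\mu_2t$, which diverges for every choice of parameters.

### 4.2. Separate sampling conditions under PETM-C

This example justifies Remark 4. Drop the index $i$, identify $\mathbb C$ with $\mathbb R^2$, and let $\mathrm j^2=-1$. Put
$$h=0.01,\qquad m=\frac1h\int_0^h\mathrm e^{-\mathrm js}ds,\qquad b=\frac2{m(1-m)},$$
so that $|b|<401$. For $\varepsilon>0$, take
$$A=\mathrm jI-\varepsilon\operatorname{diag}(100,1),\quad B=C_m^{\mathrm T}=\operatorname{col}(1,0),\quad K=\varepsilon[0\ \ b],\quad L=\varepsilon\operatorname{col}(0,60).$$
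All other plant matrices are zero. Let $Q$ and $R$ solve the Lyapunov equation of Proposition 1 for $A+LC_m$ and $A+BK$, respectively. Solving these triangular equations gives
$$\|QLC_m\|=60\sqrt{1+(60/101)^2}<70,\qquad\|RBK\|=\tfrac{|b|}{100}\sqrt{1+(|b|/101)^2}<17.$$
Both values of $\delta$ tend to $0.01\,\mathrm e^{0.01}<1/71$ as $\varepsilon\to0$. Hence both separate conditions hold for small $\varepsilon$.

Now let $v=\hat v=0$ and set the thresholds in (12) and (14) to zero, as ZSAL allow. Let $p$ be the first component of $\hat x-x$ and $q$ the second component of $\hat x$. Under (11),
$$\dot p=(\mathrm j-100\varepsilon)p+\varepsilon b(q-q^\circ),\qquad\dot q=(\mathrm j-\varepsilon)q+60\varepsilon p^\circ.$$
The one-period map of this system is
$$\mathrm e^{\mathrm jh}\big(I+\varepsilon h\,\Xi+O(\varepsilon^2)\big),\qquad\Xi=\begin{bmatrix}-100&b(1-m)\\60m&-1\end{bmatrix}.$$
The matrix $\Xi$ has trace $-101$ and determinant $-20$, so it has a positive eigenvalue. For small $\varepsilon$, the closed loop therefore has unbounded solutions.

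## 5. Conclusions

Under Assumptions 1–3 and a common communication clock, the PET regulation theorems of ZSAL reduce to the stability of one-period maps. The triggering rules enter only through the error bounds that they enforce at sampling instants. Whether an equally short argument handles unsynchronized communication is left open.

## Appendix A. Proof of Theorem 1

The last assertion is Lemma 1. After the test at $t_k$, each error in (9) is either reset to zero or within its threshold. Hence
$$\bar S_i(t_k)\simeq\hat S_i(t_k),\qquad\bar v_i(t_k)\simeq\hat v_i(t_k).\tag{A.1}$$

*Step 1: the matrix estimates.* Let $\tilde S=\operatorname{col}_i(\hat S_i-S)$. On $[t_k,t_{k+1})$, its derivative is the constant $-\mu_1(\mathcal H\otimes I)\operatorname{col}_i(\bar S_i(t_k)-S)$. By (A.1),
$$\tilde S(t_{k+1})\simeq(W_1\otimes I)\tilde S(t_k).$$
Lemma 3, applied to each column, gives $\tilde S(t_k)\simeq0$. Between grid points, $\hat S_i$ is affine and $\bar S_i$ is constant. Therefore $\hat S_i\simeq S$ and $\bar S_i\simeq S$.

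*Step 2: the state estimates.* Let $\tilde v=\operatorname{col}_i(\hat v_i-v)$ and $\xi=\operatorname{col}(\tilde v,\bar v_1-v,\dots,\bar v_N-v)$. On $[t_k,t_{k+1})$ we have $\dot{\bar v}_i=\bar S_i\bar v_i$. Together with (8), this gives
$$\dot\xi=(\Gamma+\Delta_k)\xi+\Delta_k\operatorname{col}(v,\dots,v),\tag{A.2}$$
where
$$\Gamma=I_{2N}\otimes S+Z\otimes I,\qquad Z=\begin{bmatrix}0&-\mu_2\mathcal H\\0&0\end{bmatrix},\qquad\Delta_k=I_2\otimes\operatorname{diag}_i\big(\bar S_i(t_k)-S\big).$$
The two terms of $\Gamma$ commute and $Z^2=0$, so $\mathrm e^{\Gamma T}=(I+TZ)\otimes\mathrm e^{ST}$.

By Step 1, $\Delta_k\simeq0$. Thus (A.2) has bounded coefficients and an exponentially decaying input. By (A.1), $\xi(t_k)\simeq\operatorname{col}(\tilde v(t_k),\tilde v(t_k))$. Since $\tilde v$ is continuous, integrating (A.2) over one period yields $\tilde v(t_{k+1})\simeq M_k\tilde v(t_k)$, where
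$$M_k=\begin{bmatrix}I&0\end{bmatrix}\mathrm e^{(\Gamma+\Delta_k)T}\begin{bmatrix}I\\I\end{bmatrix}\longrightarrow W_2\otimes\mathrm e^{ST}.$$
The limit is Schur because the eigenvalues of $\mathrm e^{ST}$ have modulus 1. Lemma 3 gives $\tilde v(t_k)\simeq0$. Then $\xi(t_k)\simeq0$, and (A.2) gives $\xi\simeq0$. ∎

**Remark 5.** Condition (10) is necessary for convergence from all initial states. Suppose that $\ell W_j=\lambda\ell$ for a row vector $\ell\ne0$ and $|\lambda|\ge1$.

- If $j=1$, put $s_k=\|(\ell\otimes I)\tilde S(t_k)\|$.
- If $j=2$, start from $\hat S_i(0)=S$, so that $\Delta_k=0$, and put $s_k=\|(\ell\otimes\mathrm e^{-St_k})\tilde v(t_k)\|$.

In either case, the only input to the recursion is the triggering error. Hence $s_{k+1}\ge s_k-c\theta^k$, with $c$ and $\theta<1$ independent of the initial state. If $s_0>c/(1-\theta)$, then $s_k\not\to0$.

## Appendix B. Proof of Theorem 2

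*Step 1: error equations for an arbitrary input.* Drop the index $i$. Theorem 1 and Lemma 2 give $\hat v\simeq v$, $\bar v\simeq v$ and $(\hat X,\hat U)\simeq(X,U)$, where $(X,U)$ solves (3). Put
$$\eta=\hat x-Xv,\qquad\tilde x=\hat x-x,\qquad w=\omega-u,\qquad\zeta=\bar\psi-\psi^\circ.$$
Substitute $\bar\psi=\psi^\circ+\zeta$ in (11). The terms in $\sigma$ and $\rho$ cancel, leaving
$$r=\big(C_m\tilde x+D_mw+F_m(\bar v-v)\big)^\circ+\zeta\simeq C_m\tilde x^\circ+D_mw^\circ+\zeta.\tag{B.1}$$
Since $v$ is bounded, the first line of (11) gives
$$\omega\simeq K\eta+Uv.\tag{B.2}$$
Using (2), (3) and the second line of (11), we obtain
$$\dot\eta\simeq(A+BK)\eta+Lr,\qquad\dot{\tilde x}\simeq A\tilde x+Bw+Lr,\qquad e\simeq(C+DK)\eta-C\tilde x-Dw.\tag{B.3}$$
None of the terms absorbed by $\simeq$ involves $x$ or $\hat x$, so no bound on these states has been assumed.

*Step 2: convergence.* In Theorem 2, $w=0$, and $\zeta\simeq0$ by (12). Therefore
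$$\dot{\tilde x}\simeq(A+LC_m)\tilde x^\circ+A(\tilde x-\tilde x^\circ).$$
By Lemma 4, all small periods are admissible, and admissibility gives $\tilde x\simeq0$. Equations (B.1) and (B.3) now give, in turn, $r\simeq0$, $\eta\simeq0$ and $e\simeq0$. Finally, $\hat x=\eta+Xv$ and $x=\hat x-\tilde x$ are bounded, and hence so are all other signals. ∎

## Appendix C. Proof of Theorem 3

Keep (B.1)–(B.3). The input is now held, so $u=u^\circ$. By (B.2),
$$w=\omega-\omega^\circ+w^\circ\simeq K(\eta-\eta^\circ)+g,\qquad g=U(v-v^\circ)+w^\circ.\tag{C.1}$$
Substitute (B.1) and (C.1) in (B.3). Then $z=\operatorname{col}(\eta,\tilde x)$ satisfies (5) with the matrices (15) and
$$f\simeq\begin{bmatrix}L\\L\end{bmatrix}(D_mw^\circ+\zeta)+\begin{bmatrix}0\\B\end{bmatrix}g.$$
The matrix $G$ is block triangular with Hurwitz diagonal blocks. By Lemma 4, all small periods are admissible, with a common constant.

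The rules (12) and (14) and the definition of $\nu$ give
$$\|\zeta\|_a\le\bar\iota_\psi,\qquad\|w^\circ\|_a\le\bar\iota_\omega,\qquad\|g\|_a\le h\nu+\bar\iota_\omega.$$
Lemma 4 bounds $\|z\|_a$ by a multiple of $\bar\iota_\psi+\bar\iota_\omega+h\nu$. By (C.1) and (B.3), the same holds for $\|w\|_a$ and $\|e\|_a$. This proves (16) and the boundedness of all signals. If $\bar\iota_\psi=\bar\iota_\omega=0$ and $v$ is constant, then $\zeta$, $w^\circ$, $g$ and $f$ decay exponentially. Hence so do $z$, $w$ and $e$.

In the variant, the term $D_mw^\circ$ disappears from (B.1). In (B.3), the term $Bw$ leaves the equation for $\tilde x$ and appears as $-Bw$ in the equation for $\eta$. The same substitution gives (5) with the same $G$, with $J=\operatorname{diag}(A,A)$, and with $f\simeq\operatorname{col}(L\zeta-Bg,\,L\zeta)$. The rest of the proof is unchanged. ∎
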